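# A Short Proof of Near-Optimality for Kino-PAX⁺ under Segmentwise Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse sampling-based motion planners expand only the cheapest nodes in each part of the state space. Their near-optimality is usually derived from a lower bound on the probability of advancing along a reference trajectory, followed by a case analysis of pruning. We give a short, self-contained proof for the parallel planner Kino-PAX⁺ that needs neither step. We show that the limiting region costs satisfy a Bellman inequality, and we apply it along one comparison trajectory chosen after the run. For Lipschitz dynamics, a continuous, additive, $K_c$-Lipschitz cost, and regions of diameter $\delta$, the limiting solution cost is almost surely at most $c^*+K_c\delta$, where $c^*$ is the optimal $\delta$-robust cost. This implies the original bound $c^*(1+K_c\delta/C_\Delta)$. We understand robustness as the original proof uses it: dynamic clearance holds on each segment for inputs that the sampler can approximate, and the last region lies in the goal. Examples show that the theorem is false if either convention is dropped.

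## I. Introduction

Robots with complex dynamics are often planned for by growing a tree of randomly controlled trajectories. Discarding locally expensive nodes keeps the tree small. It also complicates the analysis, because a node that a proof is following may be replaced at any time.

Perrault, Ho, and Lahijanian [1] introduced Kino-PAX⁺, a GPU planner of this kind. Their main theorem states that it is asymptotically $\delta$-robustly near-optimal. The proof cuts an optimal trajectory into segments of cost $C_\Delta$ and imports from [2, Thm. 17] a uniform probability of traversing each one. It then runs an induction over acceptance and rejection events, losing $K_c\delta$ per segment.

In this paper, we examine only the limit of a run. The cost recorded for a region never increases, so it converges. The nodes expanded in a visited region accumulate at some point, which we call its *anchor*. Near the anchor, every available input is eventually tried to any accuracy, so no edge with positive clearance from the anchor can improve the limiting costs. We then route a comparison trajectory past the anchors and use the Lipschitz property of the cost once.

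Our contributions are:

1. a proof of the theorem that uses only compactness, Grönwall's inequality, and the fact that repeated trials eventually succeed;
2. a total loss of $K_c\delta$, in place of $K_c\delta$ per segment;
3. an explicit statement of two conventions on robustness that the proof in [1] uses tacitly and that we also need (Definition 1), with a counterexample for the omission of each.

### A. Related Work

*Covering-ball analyses.* The notions of $\delta$-similarity, dynamic clearance, and $\delta$-robust near-optimality come from the analysis of SST by Li, Littlefield, and Bekris [2]. Apart from [1], the closest work is by Moncton and Frew. They show that pruning can exclude all $\delta$-similar trajectories, and they revise the induction for SST [3] and for a grid-based planner [4]. Their comparison of a dominating node with a hypothetical $\delta$-similar trajectory through it is a precursor of our comparison trajectory. Their proofs take the propagation probability from [2] and distinguish four and three pruning outcomes, respectively.

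*Lipschitz analyses.* Kleinbort et al. [5], [6] use Lipschitz estimates in place of accessibility for planners without local pruning. Paden and Frazzoli [7] and Deshpande and How [8] analyze deterministic searches that prune on fine partitions. The result in our appendix follows this line of work.

*Limit arguments.* The inequality in Lemma 1 is an analogue of the classical optimality condition for shortest paths [9]. Passing to a convergent subsequence along which the trials are dense is a familiar device in direct-search optimization [10].

## II. Problem Formulation

Consider the system
$$\dot x=f(x,u),\qquad x\in X\subset\mathbb R^d,\quad u\in U\subset\mathbb R^N,$$
where $X$ and $U$ are compact and $f$ is Lipschitz. We extend $f$ to a bounded Lipschitz map on $\mathbb R^d\times U$, with constants $K_x$ and $K_u$.

A trajectory is *valid* if it stays in $X_{\rm valid}\subseteq X$. Its *obstacle clearance* is its distance from the invalid states, which include those outside $X$. A *solution* is a valid trajectory from $x_{\rm init}$ to $X_{\rm goal}$. We write $\mathbb B_r(x)$ for the closed ball of radius $r$ about $x$.

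An *input* $\omega=(\mathbf u,\tau)$ consists of a duration $\tau\ge0$ and a measurable control $\mathbf u:[0,\tau]\to U$. Applied at $x$, it produces the trajectory $\pi(x,\omega)$. Inputs form a separable metric space under $|\tau-\tau'|+\|\mathbf u-\mathbf u'\|_{L^1}$, with controls extended by zero. For $t\le\min(\tau,\tau')$, Grönwall's inequality gives
$$\|\pi(x,\omega)(t)-\pi(x',\omega')(t)\|\le e^{K_xt}\big(\|x-x'\|+K_u\|\mathbf u-\mathbf u'\|_{L^1}\big).\tag{1}$$
Since $f$ is bounded, it follows that the endpoint is continuous in $(x,\omega)$, and that positive obstacle clearance survives small changes of $(x,\omega)$.

Following [2], a trajectory $\mathbf y$ is *$r$-similar* to $\mathbf x$ if $\|\mathbf y(\sigma(t))-\mathbf x(t)\|\le r$ for all $t$, for some continuous nondecreasing map $\sigma$ from the time interval of $\mathbf x$ onto that of $\mathbf y$. Similarity is preserved under concatenation, which we denote by $\bullet$. Everything below also holds if $\sigma$ is required to be the identity throughout.

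**Assumption 1** ([1], [2]). The cost of trajectories in $X$ is nonnegative, additive under concatenation, and continuous in the start state and input. There is a constant $K_c$ such that
$$|\mathrm{cost}(\mathbf y)-\mathrm{cost}(\mathbf x)|\le K_c\,r$$
whenever $\mathbf y$ is $r$-similar to $\mathbf x$ and $\mathbf y(0)=\mathbf x(0)$.

Chow's condition and non-degeneracy of the cost, which [1] also assumes, are not needed here.

## III. Kino-PAX⁺ Algorithm

We recall the algorithm and extract the three properties that the proof uses. As in the analysis of [1], time and memory are unlimited.

### A. Core Algorithm

The state space is covered by finitely many disjoint *regions*. These are cubes of diagonal $\delta$, with shared boundary points assigned arbitrarily. Each region $R$ has a *label*, initially $\infty$, whose value after iteration $n$ is $g_n(R)$. The tree starts with an active root at $x_{\rm init}$, and the cost of a node is the cost of its path from the root. An iteration has three phases.

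*1) Propagate.* Each active node draws $\lambda\ge1$ fresh independent inputs from a fixed law $\mu$. Every valid resulting edge yields a candidate node. The label of the candidate's region is replaced by the minimum of that label and the candidate's cost.

*2) PruneNodes.* Nodes that cost more than their region's label are retired. Any other node may be made inactive if it has such an ancestor. It is then reactivated within $I_{\max}+1$ iterations, for a fixed parameter $I_{\max}$, unless it is retired first.

*3) UpdateTree.* Candidates whose cost equals their region's label enter the tree as active nodes. Those in $X_{\rm goal}$ are compared with the best solution so far.

Let $Y_n$ be the best solution cost after iteration $n$, or $\infty$ if there is none. Let $\Omega$ be the support of $\mu$. The law $\mu$ is arbitrary, so we cover both the constant controls of [1] and the piecewise constant controls of [2].

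### B. Basic Properties

A *leader* of $R$ in iteration $n$ is a node of $R$ that is active at the start of that iteration and has cost $g_{n-1}(R)$.

- **(P1)** Labels never increase. If iteration $n$ produces a candidate of cost $c$ in $R$, then $g_n(R)\le c$.
- **(P2)** A region whose label becomes finite has a leader in infinitely many iterations.
- **(P3)** If $R\subseteq X_{\rm goal}$, then $Y_n\le g_n(R)$.

Property (P1) is the update rule. Property (P3) holds because a finite label is always attained by a node that entered the tree. For (P2), each iteration that lowers the label creates a leader for the next iteration. If there are only finitely many such iterations, some node attains the label forever. That node is never retired, so it is active infinitely often.

The root has cost zero and no ancestors, so it is always active. We regard it as the permanent leader of an auxiliary region $R_0=\{x_{\rm init}\}$, which has label $0$ and receives no candidates.

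## IV. Analysis

We first state the notion of robustness. We then prove one probabilistic lemma, after which the argument is deterministic.

**Definition 1** ($\delta$-Robust Solution). A solution $\mathbf x^*$ is *$\delta$-robust* if its obstacle clearance exceeds $\delta$ and it can be cut into $m\ge1$ segments, with endpoints $x_0^*=x_{\rm init},x_1^*,\dots,x_m^*$, such that:

- **(R1)** For every $j\ge1$, $x\in\mathbb B_\delta(x_{j-1}^*)$, and $x'\in\mathbb B_\delta(x_j^*)$, there is $\omega\in\Omega$ for which $\pi(x,\omega)$ ends at $x'$ and is $\delta$-similar to the $j$th segment.
- **(R2)** The region containing $x_m^*$ lies in $X_{\rm goal}$.

Condition (R1) is dynamic clearance in the form used in [1]. The proof of Lemma 1 there has a single propagation join any two such states by a $\delta$-similar edge with positive probability. We assume only that the edge exists. Condition (R2) is what allows the proof of Theorem 1 there to count reaching the last region as finding a solution. The verbal definition in [1] spells out neither convention, and Section V shows that the theorem fails without them.

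**Definition 2** (Asymptotic $\delta$-Robust Near-Optimality [1], [2]). Suppose that $\delta$-robust solutions exist, and let $c^*$ be the infimum of their costs. The planner is *asymptotically $\delta$-robustly near-optimal* if $\limsup_n Y_n\le h(c^*,\delta)$ almost surely, for a finite function $h(c^*,\delta)\ge c^*$.

By (P1), the limit $g(R)=\lim_n g_n(R)\in[0,\infty]$ exists in every run.

**Lemma 1.** *Under Assumption 1, almost surely every region $R$ with $g(R)<\infty$, including $R_0$, has an anchor $a_R\in\overline R$ with the following property. For every $\omega\in\Omega$ such that $\mathbf e=\pi(a_R,\omega)$ has positive obstacle clearance, some cube $R'$ whose closure contains the endpoint of $\mathbf e$ satisfies*
$$g(R')\le g(R)+\mathrm{cost}(\mathbf e).\tag{2}$$

*Proof.* Whenever $R$ has a leader in iteration $n$, select one by a fixed rule. Let $x_n$ be its state and $\omega_n$ the first input it draws.

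Take an open set $O\subseteq\mathbb R^d$ and a nonempty relatively open set $W\subseteq\Omega$, so that $\mu(W)>0$. The state $x_n$ is determined before $\omega_n$ is drawn. Hence, after any given iteration, the probability that $x_n$ makes $k$ further visits to $O$ and that $\omega_n$ misses $W$ on the first $k$ of them is at most $(1-\mu(W))^k$. Therefore, almost surely,
$$x_n\in O\text{ infinitely often}\ \Longrightarrow\ (x_n,\omega_n)\in O\times W\text{ infinitely often}.\tag{3}$$
Fix a run in which (3) holds for all regions and for all $O$ and $W$ in fixed countable bases. Almost every run is of this kind.

If $g(R)<\infty$, then by (P2) and compactness the states $x_n$ have an accumulation point $a_R\in\overline R$. Given $\omega$ as in the statement, (3) provides a subsequence with $(x_n,\omega_n)\to(a_R,\omega)$. Along it, the edges $\pi(x_n,\omega_n)$ are eventually valid, and infinitely many of them end in the same cube $R'$. For these edges, (P1) gives
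$$g_n(R')\le g_{n-1}(R)+\mathrm{cost}(\pi(x_n,\omega_n)).$$
Their endpoints and costs converge to those of $\mathbf e$, which proves the claim. ∎

The lemma holds for all inputs simultaneously, so we may choose inputs after seeing the anchors.

**Theorem 1.** *Suppose that Assumption 1 holds and that a $\delta$-robust solution exists in the sense of Definition 1. Then Kino-PAX⁺ is asymptotically $\delta$-robustly near-optimal, with*
$$\mathbb P\Big(\lim_{n\to\infty}Y_n\le c^*+K_c\delta\Big)=1.$$

*Proof.* Fix a run in which Lemma 1 holds, and let $\mathbf x^*$ be any $\delta$-robust solution. For $j\ge1$, let $R_j$ be the cube containing $x_j^*$. Then $\overline{R_j}\subseteq\mathbb B_\delta(x_j^*)$ for all $j\ge0$.

Suppose that $g(R_{j-1})<\infty$, and let $z$ be any interior point of $R_j$. By (R1), an input in $\Omega$ produces an edge $\mathbf e$ from the anchor of $R_{j-1}$ to $z$ that is $\delta$-similar to the $j$th segment. This edge has positive obstacle clearance, and $R_j$ is the only cube whose closure contains $z$. Lemma 1 gives
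$$g(R_j)\le g(R_{j-1})+\mathrm{cost}(\mathbf e).\tag{4}$$
Since $g(R_0)=0$, every $g(R_j)$ is finite.

We now join such edges, working back from the goal. Take $\varepsilon>0$ with $\delta+\varepsilon$ below the obstacle clearance of $\mathbf x^*$. For $j=m,\dots,0$, we construct a trajectory $\mathbf y_j$ that starts in the interior of $R_j$ (at $x_{\rm init}$ if $j=0$) and satisfies:

- (a) $\mathbf y_j$ is $r$-similar to the part of $\mathbf x^*$ after the $j$th cut, for some $r<\delta+\varepsilon$;
- (b) $g(R_m)<g(R_j)+\mathrm{cost}(\mathbf y_j)+\varepsilon$.

Let $\mathbf y_m$ be a trajectory of duration zero at an interior point of $R_m$. Given $\mathbf y_j$, take the edge $\mathbf e$ above with $z=\mathbf y_j(0)$. By (4) and additivity, $\mathbf e\bullet\mathbf y_j$ satisfies (a) and (b) for $j-1$. It starts at the anchor of $R_{j-1}$, which is $x_{\rm init}$ if $j=1$. If $j>1$, keep its input and move its start to a nearby interior point of $R_{j-1}$. Both inequalities are strict, so a small enough move preserves them, by (1) and continuity of the cost. This defines $\mathbf y_{j-1}$.

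The trajectories $\mathbf y_0$ and $\mathbf x^*$ have the same start. By (R2), (P3), and Assumption 1,
$$\lim_nY_n\le g(R_m)<\mathrm{cost}(\mathbf y_0)+\varepsilon\le\mathrm{cost}(\mathbf x^*)+K_c(\delta+\varepsilon)+\varepsilon.$$
Let $\varepsilon\to0$ and take the infimum over $\mathbf x^*$. ∎

Since $c^*/C_\Delta\ge1$ for any segment cost $C_\Delta\in(0,c^*]$, we recover the bound of [1].

**Corollary 1.** *Under the hypotheses of Theorem 1, almost surely*
$$\lim_nY_n\le c^*\Big(1+\frac{K_c\delta}{C_\Delta}\Big)\qquad\text{for every }C_\Delta\in(0,c^*].$$
*Moreover, $\lim_nY_n\le(1+\beta)c^*$ almost surely whenever $\delta\le\beta c^*/K_c$.*

**Remark 1.** The sharper bound relies on one constant $K_c$ serving for trajectories of all durations, as [1] assumes. Suppose instead that only a per-segment estimate is available: from each point of $\overline{R_{j-1}}$, some input in $\Omega$ reaches the interior of $R_j$ with positive obstacle clearance and cost at most $C_\Delta+K_c\delta$. Then summing (2) gives $g(R_m)\le m(C_\Delta+K_c\delta)$ directly. With (R2) and $mC_\Delta=c^*$, this is again the bound of [1].

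Probabilistic $\delta$-robust completeness follows as well.

**Theorem 2.** *Under the hypotheses of Theorem 1, $\mathbb P(Y_n<\infty)\to1$.*

*Proof.* The events $\{Y_n<\infty\}$ increase, and their union has probability one by Theorem 1. ∎

## V. Evaluation of the Hypotheses

We show that neither convention in Definition 1 can be dropped. The proofs above do not depend on this section.

Let $X=X_{\rm valid}=[-20,20]^2$ be divided into $1600$ unit squares, so that $\delta=\sqrt2$. Let $x_{\rm init}=(0,0)$, and consider
$$\dot p=v\in[1,3],\qquad \dot q=w\in[-1,1].$$
The cost of a trajectory is its increase in $p$. Assumption 1 holds with $K_c=1$, as do Chow's condition and non-degeneracy.

The trajectory $\mathbf x^*(t)=(2t,t/2)$, $0\le t\le8.25$, ends at $(16.5,4.125)$ and has obstacle clearance $3.5$. Move its endpoints by at most $r\le2$ and join them at constant velocity in the same time. Each velocity component changes by less than $1/2$, so the new trajectory is feasible and $r$-similar to $\mathbf x^*$. Thus $\mathbf x^*$ has dynamic clearance greater than $\delta$ in the sense of [2], where arbitrary controls are allowed.

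### A. Clearance Must Refer to the Sampler

Let $X_{\rm goal}=X\cap\{q\ge2\}$, so that (R2) holds. Reparametrize the second control as
$$w=\sin(10^4q+\theta),\qquad\theta\in[0,2\pi].$$
The dynamics remain Lipschitz, and the set of trajectories is unchanged.

Let the planner sample constant controls $(v,\theta)$ with positive durations. Along one edge, $q$ cannot cross a zero of the sine, so it changes by at most $10^{-4}\pi$. Costs increase strictly along a branch, and a node enters the tree only at its region's current label. The non-root nodes of a branch therefore lie in distinct regions. Every node consequently has $|q|\le1600\cdot10^{-4}\pi<1$. No solution is ever found, whatever the maximum propagation time.

### B. The Last Region Must Count as Goal

Return to the controls $(v,w)$. Sample them as uniform constants, with durations uniform in $(0,9]$. Then (R1) holds with $m=1$. Let $X_{\rm goal}=[16.4,16.6]\times[4.1,4.2]$, whose interior contains the endpoint of $\mathbf x^*$.

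With positive probability, all edges of the first iteration end in $(16,16.4)\times(4,5)$. The square containing the goal then has a label below $16.4$, while every candidate in the goal costs at least $16.4$. On this event, no goal node ever enters the tree.

## VI. Conclusion

Near-optimality of Kino-PAX⁺ follows from one inequality between its limiting region costs. Under the two robustness conventions used by the original proof, this gives a self-contained argument with total error $K_c\delta$. The argument is asymptotic and provides no convergence rate.

## Appendix: Constant Controls on Fine Decompositions

With constant controls, (R1) is restrictive. The endpoints of edges from a given state form a Lipschitz image of a subset of $\mathbb R^{N+1}$, so they cannot fill a ball when $N+1<d$. Lemma 1 still gives a guarantee for such systems, without any dynamic clearance, provided that the regions are small enough.

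**Proposition 1.** *Suppose that Assumption 1 holds and that $\Omega$ contains all constant inputs of duration at most $T_{\rm prop}$, for some $T_{\rm prop}>0$. Let $\mathbf x^*$ be a solution with positive obstacle clearance that ends in the interior of $X_{\rm goal}$. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for each decomposition with $\delta\le\delta_0$, almost surely $\lim_nY_n\le\mathrm{cost}(\mathbf x^*)+\varepsilon$.*

*Proof.* Step functions with values in $U$ are $L^1$-dense among controls. By (1) and continuity, at an extra cost of at most $\varepsilon/2$ we may assume that $\mathbf x^*$ is generated by inputs $\omega_1,\dots,\omega_m\in\Omega$, with $m\ge1$. Let it reach $x_j^*$ at time $t_j$, after the $j$th input, and put $t_0=0$ and $x_0^*=x_{\rm init}$.

Choose $r>0$ below the obstacle clearance, with $\mathbb B_r(x_m^*)\subseteq X_{\rm goal}$. Take it small enough that moving the start of any segment by at most $r$ raises its cost by at most $\varepsilon/(2m)$. Set $\delta_0=re^{-K_xt_m}/m$.

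Fix a run in which Lemma 1 holds. Starting from $R_0$, we find regions $R_j$ with $g(R_j)<\infty$ whose closures lie within distance $j\delta e^{K_xt_j}\le r$ of $x_j^*$. Given $R_{j-1}$, let $\mathbf e_j$ be the edge produced by $\omega_j$ from its anchor. By (1), $\mathbf e_j$ stays within $(j-1)\delta e^{K_xt_j}$ of the $j$th segment, so it has positive obstacle clearance. Let $R_j$ be the cube supplied by Lemma 1. Its closure contains the endpoint of $\mathbf e_j$ and has diameter $\delta$, which gives the required distance bound.

Thus $R_m\subseteq X_{\rm goal}$. Summing (2) and applying (P3) yields
$$\lim_nY_n\le g(R_m)\le\sum_{j=1}^m\mathrm{cost}(\mathbf e_j)\le\mathrm{cost}(\mathbf x^*)+\varepsilon/2.\qquad∎$$
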